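# The asymptotic distribution of the maximum smoothed likelihood estimator in semiparametric Pareto mixtures, and a threshold at tail index two

Claude

*Autonomous unpublished manuscript*

Huang, Wang, Wang and Jin (2018) fitted a mixture of a Pareto density and an unknown symmetric density by maximum smoothed likelihood, and left the asymptotic distribution of the estimator open. We derive it when the symmetric density is smooth, positive and has a polynomially lighter tail than the Pareto density. The kernel is compactly supported, and the bandwidth $h$ is nonrandom and of polynomial order in the sample size $n$. If $h$ is not too small, the estimation error is asymptotically the sum of an efficient Gaussian term, a bias of order $h^2$, and a second bias of order $(nh)^{-\beta/(\beta+1)}\log n$, where $\beta$ is the Pareto index. The constant in the second bias is given by a variational problem for a Poisson process. When $\beta>2$, suitable bandwidths make the estimator semiparametrically efficient. When $\beta\le2$ and an explicit bias coefficient is nonzero, no bandwidth of polynomial order gives $\sqrt n$-consistency, and we find the best attainable rate, including its logarithmic factor. An additional estimating-equation step restores efficiency for every $\beta>0$.

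**AMS 2000 subject classifications:** Primary 62G20; secondary 62G05, 62G32.

**Keywords and phrases:** Semiparametric mixture models, Maximum smoothed likelihood estimation, Semiparametric efficiency, Heavy tails, Bandwidth selection.

## 1. INTRODUCTION

Reported earnings pile up just above zero, and the excess is commonly attributed to manipulation [4]. To estimate how many firms are involved, Huang et al. [11] described the return on equity (ROE) of Chinese listed companies by the density

$$f(x)=\lambda g(x;\alpha,\beta)+(1-\lambda)p(x-\mu),\qquad g(x;\alpha,\beta)=\beta\alpha^\beta x^{-\beta-1}I(x\ge\alpha),\tag{1}$$

where $p$ is an unknown even density. They proved identifiability, proposed a maximum smoothed likelihood estimator (MSLE), and gave an EM algorithm with the ascent property. Their conclusion that about a tenth of the firms manipulate earnings came with a bootstrap interval. The meaning of such an interval depends on the asymptotic distribution of the MSLE, which they listed as an open problem.

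Little is known about this problem in related models either. The nonlinear smoothing operator is due to Eggermont and LaRiccia [9]. It was applied to mixtures by Levine et al. [13] and Shen et al. [17]. Yu et al. [19] obtained rates for the component densities when the proportions are known. Du Roy de Chaumaray et al. [7] proved consistency and upper bounds on the rates in multivariate product mixtures, and Zheng et al. [20] obtained a rate of at best $n^{-1/3}$ in a density ratio model. These results give neither a limit law nor a matching lower bound.

Other estimators are better understood. For mixtures with a known or regular parametric component and a symmetric component, see Bordes et al. [2], Maiboroda and Sugakova [15] and Xiang et al. [18]. In particular, Ma and Yao [14] derived efficient estimating equations.

In this paper we obtain the expansion

$$\hat\theta-\theta_0\approx\text{efficient Gaussian term}+\text{smoothing bias}+\text{tail bias}$$

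for the global MSLE of $\theta=(\lambda,\beta,\mu)^T$, with $\alpha$ also estimated. The tail bias arises because the kernel estimate captures the sparse observations far out in the Pareto tail. Decreasing the bandwidth reduces the first bias and increases the second. Sensitivity of likelihood-based kernel methods to tails is familiar from Hall [10]; here it decides whether a parameter is estimated at the parametric rate.

We make three contributions, all under conditions (C1)–(C4) below. These require a smooth symmetric component with a lighter tail, a compactly supported kernel, a nonrandom bandwidth of polynomial order and an accurate estimate of $\alpha$. First, we prove the expansion, with exact constants, for bandwidths that are not too small. Second, we show that the MSLE can be tuned to be efficient if $\beta>2$. It cannot be tuned to be $\sqrt n$-consistent if $\beta\le2$, unless an explicit coefficient vanishes. Third, we give a correction that is efficient for all $\beta>0$, so the threshold comes from the method and not from the model.

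Section 2 defines the estimator and the information bound. Section 3 states the expansion and the threshold. Section 4 treats bandwidth selection and the correction, and Section 5 is a discussion. Proofs are in the Appendix.

## 2. SMOOTHED LIKELIHOOD AND INFORMATION BOUND

### 2.1 Model and estimator

Let $X_1,\dots,X_n$ be independent with law $P$ and density $f_0$ of the form (1). Let $P_n$ be the empirical measure. A subscript $0$ marks true values. We absorb the weight and the center into the nonparametric component by writing $q=(1-\lambda)p(\cdot-\mu)$. Put $K_h=h^{-1}K(\cdot/h)$ and

$$\mathcal Nq=\exp(K_h*\log q),\qquad K_{h,\mu}(x,t)=\tfrac12\{K_h(x-t)+K_h(2\mu-x-t)\}.$$

For $q$ symmetric about $\mu$, the operator $\mathcal N$ agrees with the symmetrized operator of [11]. We work on the whole line and allow $q$ to have zeros.

As in [11], the threshold is estimated first, by some $\hat\alpha$. The MSLE $(\hat\theta,\hat q)$ is any maximizer of

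$$P_n\log\{\lambda g(\cdot;\hat\alpha,\beta)+\mathcal Nq\}\tag{2}$$

over $\lambda\in[0,1]$, $(\beta,\mu)\in\mathcal B$, and all $q\ge0$ that are symmetric about $\mu$ and have integral $1-\lambda$. The following conditions are assumed throughout.

**(C1)** $0<\lambda_0<1$, and $(\beta_0,\mu_0)$ is interior to the compact rectangle $\mathcal B\subset(0,\infty)\times\mathbb R$.

**(C2)** The density $p_0$ is even, positive and three times continuously differentiable. For some $\nu>\beta_0$ and some $C,k$,
$$p_0(x)\le C(1+|x|)^{-\nu-1},\qquad |(\log p_0)^{(j)}|\le C(1+|\log p_0|)^k,\quad j=1,2,3.$$

**(C3)** $K$ is an even density, positive on $(-1,1)$ and zero elsewhere, with a Lipschitz derivative on $\mathbb R$. The bandwidth is nonrandom, and $h=n^{-a+o(1)}$ for some $0<a<1$.

**(C4)** $\hat\alpha-\alpha_0=O_p(n^{-1}\log n)$.

Condition (C2) holds with every $\nu$ for the normal and logistic densities. It holds for Student densities with $\nu>\beta_0$ degrees of freedom. It restricts only the true density, not the competitors in (2). The biweight kernel satisfies (C3). Section A.5 verifies (C4) for a uniform-kernel jump estimator of the type [5] used in [11].

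### 2.2 Information bound

Write $\gamma_\theta=\lambda g(\cdot;\alpha_0,\beta)$, so that $f_0=\gamma_0+q_0$. For any function $G$, let $G^*(x)=G(2\mu_0-x)$. Define

$$\dot f=(\partial_\lambda\gamma_\theta,\ \partial_\beta\gamma_\theta,\ -q_0')^T\big|_{\theta_0},\qquad S=\frac{\dot f-\dot f^*}{f_0+f_0^*},\qquad J=P(SS^T).\tag{3}$$

Then $S^*=-S$, whereas

$$b=\dot f-Sf_0=\frac{\dot ff_0^*+\dot f^*f_0}{f_0+f_0^*}$$

satisfies $b^*=b$. Let $e_1,e_2,e_3$ be the coordinate vectors. The next statement is the usual projection calculation [1, 14], adapted to (1).

**Proposition 2.1.** *The matrix $J$ is nonsingular. In model (1) with $\alpha$ known, the efficient influence function for $\theta$ is $J^{-1}(S-PS)$. Its covariance is $\Sigma=J^{-1}-\lambda_0^2e_1e_1^T$.*

## 3. ASYMPTOTIC DISTRIBUTION

### 3.1 Expansion of the estimator

Let $\psi=q_0'/q_0$ and $\kappa=\frac12\int t^2K(t)\,dt$. The smoothing bias is governed by

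$$B=(B_1,B_2,B_3)^T=-\kappa\int b\,(2\psi'+\psi^2).$$

To describe the tail bias, let $R$ solve $nh\gamma_0(R)=1$. Near $R$, consecutive observations are about one bandwidth apart. Put

$$\tau=\frac R{nh},\qquad T_n=\tau\log R\asymp(nh)^{-\beta_0/(\beta_0+1)}\log n.$$

Take a Poisson process of intensity $z$ on $\mathbb R$ and add a point at $0$. Join points that are less than $2$ apart, and let $\mathcal Y$ be the almost surely finite cluster containing $0$. Let $q_z$ maximize

$$\sum_{x\in\mathcal Y}\log\{z+\exp(K*\log q)(x)\}-2\int q\tag{4}$$

over all $q\ge0$. Define

$$\pi(z)=\mathrm E\,\frac{\exp(K*\log q_z)(0)}{z+\exp(K*\log q_z)(0)},\qquad \Gamma=\int_0^\infty t^{-\beta_0-1}\pi(t^{-\beta_0-1})\,dt.$$

Thus $\pi(z)$ is the mean weight with which a Pareto observation at local intensity $z$ is assigned to the symmetric component. The constant $\Gamma$ depends only on $K$ and $\beta_0$.

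**Theorem 3.1.** *Assume (C1)–(C4) with $a<\nu/(3\nu+2)$, and let $r_n=n^{-1/2}+h^2+T_n$. Then $0<\Gamma<\infty$ and*

$$\hat\theta-\theta_0=J^{-1}\{(P_n-P)S+h^2B+\Gamma T_ne_2\}+o_p(r_n).\tag{5}$$

*Moreover, for some $C$ and with probability tending to one, the bound*

$$|\hat q-q_0|\le(\log n)^C\Big\{r_nq_0+\sqrt{q_0/(nh)}+1/(nh)\Big\}$$

*holds on the whole line.*

Since $(J^{-1})_{22}>0$, the tail bias always increases $\hat\beta$. It makes the fitted tail too light.

### 3.2 The threshold

We have $h^2=o(n^{-1/2})$ if $a>1/4$, and $T_n=o(n^{-1/2})$ if $a<(\beta_0-1)/(2\beta_0)$. These inequalities are compatible exactly when $\beta_0>2$, that is, when the Pareto component has finite variance.

**Theorem 3.2.** *Assume (C1)–(C4).*

*(i) If $\beta_0>2$, the interval*
$$\frac14<a<\min\Big\{\frac{\beta_0-1}{2\beta_0},\ \frac{\nu}{3\nu+2}\Big\}$$
*is nonempty. For $a$ in this interval, $\hat\theta$ is asymptotically linear with the efficient influence function, and $\sqrt n(\hat\theta-\theta_0)\to N(0,\Sigma)$ in distribution.*

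*(ii) Suppose that $\beta_0\le2$ and $B_1\ne0$. Put*
$$\varrho_n=n^{-2\beta_0/(3\beta_0+2)}(\log n)^{(2\beta_0+2)/(3\beta_0+2)}.$$
*For every bandwidth in (C3), there is $c>0$ such that $\Pr(|\hat\theta-\theta_0|\ge c\varrho_n)\to1$. For $h=\varrho_n^{1/2}$ we have $\hat\theta-\theta_0=O_p(\varrho_n)$.*

Part (ii) covers all $0<a<1$. At $\beta_0=2$ the best rate is $n^{-1/2}(\log n)^{3/4}$.

**Remark.** The condition $B_1\neq0$ is mild. If $p_0$ is normal with standard deviation $s$, it holds for every $(\theta_0,\alpha_0)$ and all but isolated values of $s$. Indeed,
$$B_1=\kappa s^{-2}\int b_1(x)\{2-(x-\mu_0)^2/s^2\}\,dx.$$
This is analytic in $s>0$, because $\gamma_0+\gamma_0^*$ dominates $|q_0|$ in the tails also for nearby complex $s$. Furthermore $b_1\ge0$, and $b_1\asymp\min(\gamma_0,q_0)$ to the right of a fixed point. As $s\to\infty$, the range $|x-\mu_0|\le s$ therefore contributes at least $cs^{-\beta_0/(\beta_0+1)}$ to the integral. By the inequality $\min(\gamma_0,q_0)\le\gamma_0^{1-\epsilon}q_0^\epsilon$, the remaining range contributes $O(s^{-\beta_0(1-\epsilon)})$ for every small $\epsilon>0$. Hence $B_1>0$ for large $s$, and its zeros are isolated.

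## 4. BANDWIDTH SELECTION AND BIAS CORRECTION

### 4.1 Bandwidth selection

The rule of thumb in [11] produces bandwidths of order $n^{-1/5}$. For a nonrandom bandwidth of that order and $\beta_0>1$, Theorem 3.1 gives

$$h^{-2}(\hat\theta-\theta_0)\to J^{-1}B\quad\text{in probability}.$$

If $B\ne0$, every confidence region for $\theta$ that contains $\hat\theta$ and has diameter $O_p(n^{-1/2})$ then has coverage tending to zero.

For the ROE data, the estimate in [11] is $\hat\beta=2.911$, with interval $(2.05,4.79)$. At $\beta_0=2.911$ and with a normal symmetric component, Theorem 3.2 gives efficiency for $0.25<a<0.328$. At the lower end of the interval this range almost disappears. A procedure that does not depend on finding this range is therefore useful.

### 4.2 An efficient correction

We use estimating equations built from odd functions, an idea taken from [14, 15]. Let $t_n=1/\log n$. In the formula for $S$, replace $(\theta_0,\alpha_0)$ by $(\hat\theta,\hat\alpha)$, replace $q_0$ by $K_{t_n}*\hat q$, and add $t_n$ to the denominator. Call the result $\tilde S$. The function $\hat A=K_{t_n}*\tilde S(\hat\mu+\cdot)$ is odd. Let $\tilde\theta$ be the zero nearest to $\hat\theta$ of

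$$\Phi_n(\theta)=P_n\hat A(\cdot-\mu)-\lambda\int\hat A(x-\mu)g(x;\hat\alpha,\beta)\,dx.$$

**Theorem 4.1.** *Assume (C1)–(C4) with $a<1/2$. For every $\beta_0>0$, the estimator $\tilde\theta$ exists with probability tending to one, and*
$$\tilde\theta-\theta_0=J^{-1}(P_n-P)S+o_p(n^{-1/2}).$$

## 5. DISCUSSION

In the Pareto mixture, the smoothed likelihood has the efficient stochastic term, and its possible failure is due to two biases. One comes from the mass that $\mathcal N$ removes from the symmetric component. The other comes from the tail observations that the symmetric component takes from the Pareto component.

The proof leads to a quadratic expansion of the profile likelihood, as in Murphy and van der Vaart [16]. The main obstacle is the unknown center. A direct bound on the remainder in its score is of order $1/(nh^2)$, which is $o(n^{-1/2})$ only when $h^2$ is not. Lemma A.5 finds the necessary cancellation. It uses a comparison principle in the tradition of monotone concave operators [12] and a leave-two-out variance bound of the kind used for stable learning algorithms [3].

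The results concern the global maximizer. They do not cover Gaussian kernels, data-driven bandwidths, or a nonsmooth symmetric component such as the Laplace density.

## APPENDIX A. PROOFS

The letters $c,C$ denote positive constants. We write $A\lesssim A'$, or $A=\tilde O(A')$, if $|A|\le C(\log n)^CA'$. Fix a small $c_0>0$ and put

$$\Delta=\theta-\theta_0,\quad \Theta_n=\{|\Delta|\le n^{-c_0}\},\quad \delta=h^2+|\Delta|,\quad \sigma=\frac{\log^2n}{nh},\quad \omega=\sigma^{\nu/(\nu+1)}.$$

We write $A\doteq A'$ if $A-A'=o_p(r_n+|\Delta|)$ uniformly on $\Theta_n$. Since $\nu>\beta_0$, we have $\omega\le n^{-c}\tau$. Hence

$$\tilde O\{\omega+(h+\delta)(\delta+\sqrt\omega)\}\doteq0.\tag{6}$$

Let $w_0=q_0/f_0$, $q_\mu=q_0(\cdot-\mu+\mu_0)$ and $\mathcal L=(-\infty,\mu_0+1]$. Note that $\inf_{\mathcal L}w_0>0$.

We use the following consequences of (C2). First, $q_0\le C\gamma_0$ on $[\alpha_0,\infty)$. Second, $|q_0^{(j)}|\lesssim q_0+n^{-2}$ for $j\le3$, so $q_0+n^{-2}$ changes by a factor $1+o(1)$ over distances $O(n^{-c})$. Third, if $\ell$ is a power of $\log n$ and $m$ is fixed, then

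$$\sigma\,\mathrm{Leb}\{q_0\ge\sigma\}+\int_{\{q_0\le\ell\sigma\}}q_0(1+|\log q_0|)^m\lesssim\omega.\tag{7}$$

### A.1 The maximizer for fixed parameters

Given $m\le n$ points $x_i$ with marks $z_i\ge0$, consider

$$F(q)=\sum_{i=1}^m\log\{z_i+\mathcal Nq(x_i)\}-n\int q$$

over integrable $q\ge0$ symmetric about $\mu$. Put

$$w_i(q)=\frac{\mathcal Nq(x_i)}{z_i+\mathcal Nq(x_i)},\qquad \Psi q=\frac1n\sum_iw_i(q)K_{h,\mu}(x_i,\cdot),$$

with $w_i=1$ when $z_i=0$. The operator $\mathcal N$ is increasing, homogeneous of degree one and concave [8]. It is therefore superadditive. Also $\mathcal Nq\le K_h*q$. By (C3), $K'^2\le CK$.

**Lemma A.1.**

*(i) $F$ has a unique maximizer $q$, and $q=\Psi q$.*

*(ii) Let $w_i=w_i(q)$ and $s_i=w_i(K_h'*\log q)(x_i)$, with $s_i=0$ if $w_i=0$. The maximum of $F$ is continuously differentiable in $x_i$, in $\mu$, and in $\log z_i$ for $z_i>0$. The derivatives are $s_i$, $-\sum_is_i$ and $1-w_i$, respectively. Moreover $|s_i|\lesssim1/h$.*

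*(iii) Let $\underline q,\bar q$ be continuous and symmetric about $\mu$. If $\underline q$ has compact support and $0\le\underline q\le\Psi\underline q$, then $\underline q\le q$. If $\bar q>0$ and $\Psi\bar q<\bar q$, then $q\le\bar q$.*

*(iv) Let $q^+$ be the maximizer after a marked point $x$ is added. Then $q^+\ge q$. Put $\phi=\log(q^+/q)$. If $\mathcal Nq^+(x)>0$ and $w_i\ge c$ for $i\in\mathcal I$, then*
$$\sum_{i\in\mathcal I}(K_h*\phi^2)(x_i)\le C\{1-\mathcal Nq(x)/\mathcal Nq^+(x)\}.$$

*Proof.* (i) Use
$$\log(z+y)=\max_{0\le w\le1}\Big\{w\log\frac yw+(1-w)\log\frac z{1-w}\Big\}$$
in each term of $F$. For a fixed vector $w$, the unique optimal function is $q_w=n^{-1}\sum w_iK_{h,\mu}(x_i,\cdot)$. It remains to maximize

$$n\int(q_w\log q_w-q_w)+\sum_i\Big\{(1-w_i)\log\frac{z_i}{1-w_i}-w_i\log w_i\Big\},\tag{8}$$

with $w_i$ fixed at $1$ when $z_i=0$. This is a continuous function on a compact set. Thus a maximizer exists, and every maximizer is a fixed point of $\Psi$. Concavity of $\mathcal N$ and strict concavity of the logarithm make the values $\mathcal Nq(x_i)$ unique. Hence $w$ and $q$ are unique.

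(ii) Since $K'^2\le CK$, the partial derivatives of (8) in $x_i$, $\mu$ and $\log z_i$ are jointly continuous in all variables. The maximizing $w$ is unique, so Danskin's theorem [6] allows us to differentiate with $w$ held fixed. This gives the stated derivatives. The bound follows from $w_iK_h(x_i-\cdot)/(2n)\le q\le C/h$.

(iii) The map $\Psi$ is increasing, and $\Psi(tq)\le t\Psi q$ for $t\ge1$. If $t=\max\underline q/\bar q$ exceeded $1$, we would have $\underline q\le\Psi(t\bar q)<t\bar q$ everywhere, which is impossible. So $\underline q\le\bar q$ for every such pair. Taking $\underline q=q$ gives the upper bound.

For the lower bound, add $n\epsilon\int\varphi\log q$ to $F$, where $\varphi$ is a normal density centered at $\mu$. The argument in (i), with $q_w+\epsilon\varphi$ in place of $q_w$, gives a maximizer satisfying $q_\epsilon=\Psi q_\epsilon+\epsilon\varphi>\Psi q_\epsilon$. Hence $\underline q\le q_\epsilon$. By continuity in $(w,\epsilon)$ and uniqueness, $q_\epsilon\to q$ as $\epsilon\to0$.

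(iv) Adding a point increases $\Psi$, so $q\le q^+$ by (iii). Write $y_i=\mathcal Nq(x_i)$, $f_i=z_i+y_i$ and $\bar\phi_i=(K_h*\phi)(x_i)$. A superscript $+$ refers to the enlarged problem. Differentiate $F(q+tq^+)$ and $F^+(q^++tq)$ at $t=0+$. Fatou's lemma for $i\in\mathcal I$, and superadditivity for the other points, give

$$n\int q^+\ge\sum_{i\in\mathcal I}w_i(K_h*e^{\phi})(x_i)+\sum_{i\notin\mathcal I}\frac{y_i^+}{f_i},$$

$$n\int q\ge\sum_{i\in\mathcal I}w_i^+(K_h*e^{-\phi})(x_i)+\sum_{i\notin\mathcal I}\frac{y_i}{f_i^+}+\frac{\mathcal Nq(x)}{z+\mathcal Nq^+(x)},$$

where $z$ is the mark of $x$. By (i), each left side is the sum of the weights in the corresponding problem. Adding the inequalities shows that $1-\mathcal Nq(x)/\mathcal Nq^+(x)$ is at least

$$\sum_{i=1}^m\frac{(f_i^+-f_i)^2}{f_if_i^+}+\sum_{i\in\mathcal I}\Big[w_ie^{\bar\phi_i}K_h*(e^{\phi-\bar\phi_i}-1)(x_i)+w_i^+e^{-\bar\phi_i}K_h*(e^{\bar\phi_i-\phi}-1)(x_i)\Big].$$

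Every term is nonnegative, by Jensen's inequality. In particular $f_i^+/f_i=1+w_i(e^{\bar\phi_i}-1)\le3$, so $0\le\bar\phi_i\le C$ on $\mathcal I$. Since $e^t+e^{-t}-2\ge t^2$, each $i\in\mathcal I$ contributes at least
$$c\{\bar\phi_i^2+K_h*(\phi-\bar\phi_i)^2(x_i)\}=c(K_h*\phi^2)(x_i).\qquad\square$$

Call a configuration of points *regular* if its counting measure divided by $n$, again denoted $P_n$, satisfies

$$|(P_n-P)(I)|\le\{h\sigma P(I)\}^{1/2}+h\sigma\quad\text{for all intervals }I.\tag{9}$$

Let $\mathcal G$ be the event that every configuration obtained from the sample by deleting or moving at most two points is regular. Since $h\sigma=n^{-1}\log^2n$, Bernstein's inequality on a grid of $n$ quantiles gives $\Pr(\mathcal G^c)=O(n^{-10})$.

Let $[A](x)$ be the supremum of $|A|$ plus the total variation of $A$ on the window $[x-h,x+h]$. Integration by parts in (9) gives the first of the following bounds. Integrating it over $x$ gives the second.

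$$|(P_n-P)\{AK_h(\cdot-x)\}|\le C[A](x)\{\sqrt{\sigma f_0(x)}+\sigma\},\qquad |(P_n-P)A|\le C\int[A](\sqrt{\sigma f_0}+\sigma).\tag{10}$$

From now on $q$ denotes the maximizer for the marks $z_i=\gamma_\theta(x_i)$. Put $y=\mathcal Nq$ and $w=y/(\gamma_\theta+y)$, with $w=1$ to the left of $\alpha_0$.

**Lemma A.2.** *The following hold uniformly over regular configurations and $\theta\in\Theta_n$.*

*(i) $|q-q_0|\lesssim\delta q_0+\sqrt{\sigma q_0}+\sigma$. This remains true if $O(\log^2n)$ marks are changed arbitrarily.*

*(ii) Let $D=\{q_0\ge\ell\sigma\}$, where $\ell$ is a sufficiently high power of $\log n$. Put $u=\log(q/q_0)$ and $\varepsilon=\delta+\sqrt{\sigma/q_0}$. Within distance $O(n^{-c})$ of $D$, we have $|u|\lesssim\varepsilon$ and $u=o(1)$. If a point is added and the configuration stays regular, then $0\le\phi\lesssim\sigma/q_0$ there.*

*Proof.* (i) Let $L$ be a high power of $\log n$. Take a constant $\epsilon\in[L(\delta+\sqrt\sigma),1/L]$, and put $d=L\sigma/\epsilon$ and $E=\epsilon q_0+d$. Then $\sup E\to0$. If the power in $L$ is high enough, all terms of order $\tilde O\{\delta q_0+\sqrt{\sigma(q_0+d)}+\sigma\}$ below are $o(E)$. We apply Lemma A.1(iii) to

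$$\bar q=(1+\epsilon)q_\mu+d,\qquad \underline q=\{(1-\epsilon)q_\mu-d\}_+.$$

Let $4c_1=\inf_{\mathcal L}w_0$ and $y_\pm=\{q_0\pm(1+c_1)E\}_+$. Then $\mathcal N\bar q\le K_h*\bar q\le y_+$. Also $\mathcal N\underline q\ge y_-$, for the following reasons. Where $q_0\le4d$, the function $\underline q$ varies by $o(d)$ over a window. Elsewhere $|(\log\underline q)''|\lesssim1$ on the window, so $\mathcal N\underline q=\underline q\{1+\tilde O(h^2)\}$.

It therefore suffices to study $P_n\{w_\pm K_{h,\mu}(\cdot,t)\}$, where $w_\pm=y_\pm/(\gamma_\theta+y_\pm)$ and $w_\pm=1$ to the left of $\alpha_0$. A window meeting $\{0<\gamma_0<n^{-2}\}$ contributes $O(\sigma)$, and $q_0=O(n^{-2})$ on it. On the other windows $|\gamma_\theta-\gamma_0|\lesssim\delta\gamma_0$, and differentiation gives
$$[w_\pm]\le C\min\{1,(q_0+d)/f_0\}.$$
By (10), replacing $P_n$ by $P$ costs $O\{\sqrt{\sigma(q_0+d)}+\sigma\}=o(E)$.

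To the left of $\alpha_0$ we have $f_0w_\pm=q_0$. To the right,

$$|f_0w_\pm-q_0|=\frac{|\gamma_0(y_\pm-q_0)+(\gamma_0-\gamma_\theta)q_0|}{\gamma_\theta+y_\pm}\le\{(1+c_1)(1-w_\pm)+o(1)\}E.$$

At least one of the windows about $t$ and $2\mu-t$ lies in $\mathcal L$, and there $w_\pm\ge4c_1-o(1)$. Averaging over the two windows gives

$$|P_n\{w_\pm K_{h,\mu}(\cdot,t)\}-q_\mu(t)|\le\{(1+c_1)(1-2c_1)+o(1)\}E(t)\le(1-c_1)E(t).$$

Thus $\Psi\bar q<\bar q$ and $\Psi\underline q\ge\underline q$. Changing $O(\log^2n)$ marks changes $\Psi$ by $O(\sigma)=o(E)$, and the two inequalities persist. Hence $\underline q\le q\le\bar q$. At a given $x$, the choice
$$\epsilon=\min\big[1/L,\ L\{\delta+\sqrt\sigma+\sqrt{\sigma/q_0(x)}\}\big]$$
proves (i).

(ii) The bounds on $u$ follow from (i). Applied to both configurations, they give $\phi=o(1)$ near $D$. Subtracting the two fixed-point equations yields

$$q(t)\phi(t)\le\frac{1+o(1)}n\sum_iw_i(1-w_i)\bar\phi_iK_{h,\mu}(x_i,t)+\frac C{nh}.$$

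On the window that lies in $\mathcal L$, we have $w_i\ge c$. By (10), this window supplies at least a fixed fraction of $q(t)=n^{-1}\sum w_iK_{h,\mu}(x_i,t)$. Since $\phi$ is symmetric about $\mu$,

$$\phi(t)\le(1-c)\sup_{|t'-t|\le2h}\phi(t')+C\sigma/q_0(t).$$

Iterating $C\log n$ times proves the claim, because $q_0$ changes by a factor $1+o(1)$ over the distance covered. $\square$

### A.2 Linearization

Let $\chi=\chi_0\{q_0/(\ell\sigma)\}$, where $\chi_0$ is smooth and nondecreasing, equal to $0$ on $[0,2]$ and to $1$ on $[3,\infty)$. Define

$$U(A)=P_n(wA)-\int yA,\qquad V(A)=(P_n-P)A-\int A(\gamma_\theta-\gamma_0)-\int\chi A(y-q_0).$$

Call $A$ *admissible* if, apart from jumps at $\alpha_0$ and $2\mu_0-\alpha_0$, it is continuously differentiable with $|A|+|A'|\le C(1+|\log q_0|)^C$. By (C2), the coordinates of $\dot f/f_0$, $S$ and $b/q_0$ are admissible.

**Lemma A.3.** *For admissible $A$, we have $U(\chi A)\doteq V(w_0A)$ and*

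$$\int\chi Ay\doteq\int\chi Aq+\kappa h^2\int Aq_0\psi'.\tag{11}$$

*If also $A^*=A$, then*

$$V(w_0A)\doteq-\kappa h^2\int Aq_0(2\psi'+\psi^2).\tag{12}$$

*Finally,*

$$V(\dot f/f_0)\doteq(P_n-P)S+h^2B-J\Delta.\tag{13}$$

*Proof.* We work on $\mathcal G$. On $D$, Lemma A.2 gives

$$q=q_0\{1+u+\tilde O(\varepsilon^2)\},\qquad y=q_0\{1+K_h*u+\kappa h^2\psi'+\tilde O(\varepsilon^2+h^3)\}.\tag{14}$$

Also $|(K_h*u)'|\lesssim\varepsilon/h$. Therefore $[w-w_0]\lesssim w_0\varepsilon$ and $|\gamma_\theta+y-f_0|\lesssim f_0\varepsilon$ on $D$. By (7),

$$\int_Dq_0\varepsilon^2\lesssim\delta^2+\omega,\qquad \int_Dq_0\varepsilon\lesssim\delta+\sqrt\omega.$$

Let $G$ be any function such that $[G]$ vanishes outside $D$. We have $U(G)=(P_n-P)(wG)-\int wG(\gamma_\theta+y-f_0)$. Using (10) and $w_0\sqrt{\sigma f_0}\le q_0\varepsilon$, we obtain

$$|U(G)|\lesssim\int[G]q_0\varepsilon,\qquad U(G)=(P_n-P)(w_0G)-\int w_0G(\gamma_\theta+y-f_0)+\tilde O\Big(\int[G]q_0\varepsilon^2\Big).\tag{15}$$

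Take $G=\chi A$. By (7) and Markov's inequality, $(P_n-P)\{(1-\chi)w_0A\}\doteq0$. By dominated convergence, $\int(1-\chi)w_0A(\gamma_\theta-\gamma_0)=o(|\Delta|)$. This proves the first assertion.

Next, $K_h*(q_0G)-q_0G$ is $\tilde O(hq_0)$, except within distance $h$ of the jumps, where it is $\tilde O(1)$. Its integral against $u$ is thus $\tilde O\{h(\delta+\sqrt\omega)\}$. Together with (14) and (6), this proves (11).

For (12), put $G_\mu=G(\cdot-\mu+\mu_0)$ and $\tilde G=K_h*G_\mu$. We have $[G-\tilde G]\lesssim h+\delta$, except on intervals of length $O(h+\delta)$ about the jumps, where $[G-\tilde G]\lesssim1$. Hence $U(G)\doteq U(\tilde G)$ by (15). Since $G_\mu$ is symmetric about $\mu$, the equation $q=\Psi q$ gives $P_n(w\tilde G)=\int qG_\mu$. By (14),

$$U(\tilde G)\doteq\int G_\mu(q_0-K_h*q_0)+\int u\{q_0G_\mu-K_h*(q_0\tilde G)\}-\kappa h^2\int\tilde Gq_0\psi'.$$

The middle term is negligible, by the argument used for (11). Since $q_0''=q_0(\psi'+\psi^2)$, the other two terms give (12).

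For (13), write $\dot f/f_0=S+w_0b/q_0$. By (12), the second summand contributes $h^2B$. For the first, (11) and $S^*=-S$ give

$$\int\chi S(y-q_0)\doteq\int\chi S(q-q_\mu)+\int\chi S(q_\mu-q_0).$$

The first integral on the right would vanish if $\chi S$ were translated by $\mu-\mu_0$. It is therefore $\tilde O\{\delta(\delta+\sqrt\omega)\}$. The second is $-(\mu-\mu_0)\int Sq_0'+o(|\Delta|)$. Thus $V(S)\doteq(P_n-P)S-(\int S\dot f^T)\Delta$. Finally $\int S\dot f^T=J$, because $\int Sb^T=0$. $\square$

### A.3 The Pareto tail

Let $\zeta_\theta(x)=(1/\lambda,\ 1/\beta-\log(x/\alpha_0))^TI(x\ge\alpha_0)$. This is the gradient of $\log\gamma_\theta$ in $(\lambda,\beta)$.

**Lemma A.4.** *We have $0<\Gamma<\infty$. Uniformly on $\Theta_n$,*
$$P_n\{(1-\chi)w\zeta_\theta\}=(0,-\Gamma T_n)^T+o_p(T_n).$$

*Proof.* Let $x_n=\sigma^{-1/(\nu+1)}$ and fix $M\ge1$. We treat four ranges. For a set $Z$ with $h$-neighborhood $Z^h$, the fixed-point equation gives

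$$P_n(wI_Z)\le2\int_{Z^h}q.\tag{16}$$

*The range $[\alpha_0,x_n]$.* Near any point where $\chi<1$, Lemma A.2 gives $q\lesssim\sigma$. By (16), this range contributes $\tilde O(\sigma x_n)=\tilde O(\omega)$.

*The range $Z=(x_n,R/M]$.* Here $f_0/\gamma_0\to1$ and $\gamma_\theta/\gamma_0\to1$ uniformly. Call $X_i\in Z$ *crowded* if
$$\sup_{|t-X_i|\le h}(K_h*P_n)(t)>\tfrac43\gamma_0(X_i).$$
Apply Doob's $L_2$ inequality to the empirical distribution function on $[x-2h,x+2h]$. It shows that, given $X_i=x$, the probability of being crowded is at most $C/\{nh\gamma_0(x)\}$. The empirical mass $W_c$ of the crowded points therefore satisfies $\mathrm EW_c\le C\tau/M$. It does not depend on $\theta$.

For the other points use $w_i\le(K_h*q)(X_i)/\gamma_\theta(X_i)$, and interchange sum and integral. With $W=P_n(wI_Z)$, this gives
$$W\le W_c+\tfrac32\int_{Z^h}q.$$
On the other hand, the fixed-point equation gives
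$$\int_{Z^h}q\le\tfrac12W+\tfrac12P_n(wI_{Z^{2h}\setminus Z})+\tfrac12P_n(-\infty,2\mu_0+1-x_n].$$
The second term on the right is $\tilde O(h\sigma)$ by (16), and the third is $O_p(\omega)$. Hence

$$\sup_{\Theta_n}W\le4W_c+o_p(\tau).\tag{17}$$

*The range $(R/M,MR]$.* Join observations that are less than $2h$ apart, and fix an integer $m$. There are $O_p(nR^{-\nu})=o_p(n\tau)$ observations whose reflections can come near this range for some $\theta\in\Theta_n$. Each reflected window meets the windows of at most two clusters. Thus, among clusters with at most $m$ points, only $o_p(n\tau)$ points are affected by a reflection.

For an unaffected cluster, the maximization of $F$ over its windows and their mirror images separates from the rest. Rescale distances by $1/h$ and multiply $q$ by $nh$. The problem becomes (4), with marks $nh\gamma_\theta(X_j)$ in place of $z$. The factor $2$ in (4) accounts for the mirror image.

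If the cluster contains $X_i=Rt$, these marks equal $z\{1+o(1)\}$ uniformly, where $z=t^{-\beta_0-1}$. Replacing them by $z$ changes the objective by $o(1)$, uniformly in $q$. Evaluate (4) at the midpoint of the two maximizers. By concavity of $\mathcal N$,
$$\sum_j\log\frac{f_j+\tilde f_j}{2(f_j\tilde f_j)^{1/2}}=o(1),$$
where $f_j,\tilde f_j$ are the arguments of the logarithms in (4) at the two maximizers. So $f_j/\tilde f_j\to1$, and the replacement changes the weights by $o(1)$.

Let $\tilde w_i$ be the weight of $X_i$ in (4) for its rescaled cluster, set to $0$ if the cluster has more than $m$ points. It does not depend on $\theta$, and it is determined by the observations within distance $2mh$ of $X_i$. Given $X_i=Rt$, the rescaled neighbors converge in total variation to a Poisson process of intensity $t^{-\beta_0-1}$. Two disjoint neighborhoods are asymptotically independent. Since $n\tau\to\infty$, the first two moments show that $(n\tau)^{-1}\sum_i\tilde w_iI(R/M<X_i\le MR)$ converges in probability to the limit of its mean. The expected proportion of points in clusters larger than $m$ is asymptotically small for large $m$. Letting $m\to\infty$, we obtain, uniformly on $\Theta_n$,

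$$\tau^{-1}P_n(wI_{(R/M,MR]})\to\int_{1/M}^Mt^{-\beta_0-1}\pi(t^{-\beta_0-1})\,dt\quad\text{in probability}.\tag{18}$$

*The range $(MR,\infty)$.* Using $w\le1$, this contribution is bounded by a variable with mean at most $CM^{-\beta_0}\tau\log(MR)$.

The convergence (18) also holds on subranges. Comparing it with (17) for $M=1$ shows that the integral defining $\Gamma$ converges at $0$. It converges at infinity because $\pi\le1$. For a cluster of one point, (4) gives the weight $(1-2z/k_0)_+$, where $k_0=\exp\int K\log K$. Hence $\pi(z)\ge e^{-4z}(1-2z/k_0)_+$ and $\Gamma>0$.

Finally, $|\zeta_\theta|\le C\log R$ on the first two ranges, and $\zeta_\theta/\log R\to(0,-1)^T$ on the third. Let $n\to\infty$ and then $M\to\infty$. $\square$

Define the profile

$$M_n(\theta)=\max_q\Big\{P_n\log(\gamma_\theta+\mathcal Nq)-\lambda-\int q\Big\},$$

and put $Z_n=(P_n-P)S+h^2B+\Gamma T_ne_2$. By Lemma A.1(ii),

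$$\begin{aligned}\nabla_{\lambda,\beta}M_n&=P_n\{(1-w)\zeta_\theta\}-\int\gamma_\theta\zeta_\theta\\&=V(\zeta_\theta)-U(\chi\zeta_\theta)+\int(1-\chi)q_0\zeta_\theta-P_n\{(1-\chi)w\zeta_\theta\}.\end{aligned}$$

By Lemma A.3, the first two terms together are $\doteq V\{(1-w_0)\zeta_{\theta_0}\}$. The vector $(1-w_0)\zeta_{\theta_0}$ consists of the first two coordinates of $\dot f/f_0$. Thus (7), (13) and Lemma A.4 give, for every $0<a<1$,

$$\nabla_{\lambda,\beta}M_n\doteq(Z_n-J\Delta)_{1,2}.\tag{19}$$

### A.4 The center of symmetry

**Lemma A.5.** *Let $a<\nu/(3\nu+2)$. For $\theta=(\lambda_0,\beta_0,\mu)^T\in\Theta_n$,*
$$\partial_\mu M_n\doteq(Z_n-J\Delta)_3-N(\mu),$$
*where $\mathrm E|N(\mu)|\le n^{-c}(r_n+|\Delta|)$ uniformly in $\mu$.*

*Proof.* By Lemma A.1, $\partial_\mu M_n=-P_ns$, where $s(X_i)=s_i$. Let $\rho$ be the translate to $\mu$ of a fixed smooth odd function, with $\rho=1$ to the left of $\mu-\frac12$ and $\rho=-1$ to the right of $\mu+\frac12$. Then $v=1+\rho$ is supported in $\mathcal L$. We prove that

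$$P_n(\rho s)\doteq V(\rho w_0\psi)-\int\rho'y,\tag{20}$$

$$P_n(vs)\doteq V(vw_0\psi)-\int v'y+N(\mu).\tag{21}$$

Subtraction gives $P_ns\doteq V(w_0\psi)+N(\mu)$. Since $w_0\psi=-\dot f_3/f_0$, the lemma then follows from (13).

*Step 1: proof of (20).* Differentiate $q=\Psi q$ and integrate against $\rho\log q$, which is odd about $\mu$. Also integrate $q=\Psi q$ against $\rho'\log q$, which is even about $\mu$. The results are

$$P_n\{wK_h'*(\rho\log q)\}=\int\rho'q(\log q-1),\qquad P_n\{wK_h*(\rho'\log q)\}=\int\rho'q\log q.$$

Hence $P_n(\rho s)=-\int\rho'q-P_n(w\,\mathcal C\log q)$, where $\mathcal C$ is the integral operator with kernel
$$k(x,t)=K_h'(x-t)\{\rho(t)-\rho(x)\}-K_h(x-t)\rho'(t).$$
This kernel is supported in a fixed compact set and in $|x-t|\le h$. It is $O(1/h)$ and has Lipschitz constant $O(1/h^2)$. It also satisfies $\int q_0(x)k(x,t)\,dx=O(h)$. Moreover,
$$\mathcal C\log q_0=K_h*(\rho\psi)-\rho K_h*\psi=\kappa h^2(\rho''\psi+2\rho'\psi')+O(h^3).$$

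It follows that $[\mathcal C\log q]\lesssim\varepsilon$. By (15), $P_n(w\,\mathcal C\log q)\doteq\int q_0\,\mathcal C\log q$. The part of this integral due to $u$ is $\tilde O\{h(\delta+\sqrt\sigma)\}$. Using (11) and $\int\rho''q_0\psi=-\int\rho'q_0(\psi'+\psi^2)$, we get

$$P_n(\rho s)+\int\rho'y\doteq\kappa h^2\int\rho'q_0\psi^2=-\kappa h^2\int\rho\psi q_0(2\psi'+\psi^2).$$

Recentering $\rho$ at $\mu_0$ changes this expression, and also $V(\rho w_0\psi)$, by $o_p(|\Delta|)$. After recentering, $\rho\psi$ is symmetric about $\mu_0$. So (12) gives (20).

*Step 2: a conditional mean.* Let $s_i(x)$ and $w_i(x)$ be the values of $s_i$ and $w_i$ when $X_i$ is moved to $x$ and the maximizer is recomputed. We claim that on $\mathcal G$,

$$m_i:=\int v\{s_i(x)-w_0\psi\}f_0\,dx=Q+\tilde O(\delta^2+\omega),\qquad Q=-\int\chi(v'+vw_0\psi)(y-q_0).\tag{22}$$

Let $G(x)$ be the maximum of $F$ with $X_i$ moved to $x$, minus the maximum with $X_i$ deleted. Substitute each maximizer into the other problem. This shows that $G(x)$ lies between the values of $\log\{\gamma_0(x)+\mathcal Nq(x)\}$ at the two maximizers. By Lemma A.2(ii), both values of $\mathcal Nq(x)$ equal $y(x)+\tilde O(\sigma)$ on $D$. Put $H=G-\log f_0$. On $D\cap\mathcal L$ we obtain

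$$f_0H=y-q_0+\tilde O(q_0\varepsilon^2),\qquad f_0\{w_i(x)-w_0\}=(1-w_0)(y-q_0)+\tilde O(q_0\varepsilon^2).\tag{23}$$

Everywhere $|G|\le C\log n$. The upper bound follows from $q\le C/h$. The lower bound follows by adding $K_{h,\mu}(x,\cdot)/n$ to the maximizer of the reduced problem.

Let $\Lambda=\gamma_0'/\gamma_0$ to the right of $\alpha_0$, and $\Lambda=0$ to the left. Lemma A.1(ii) gives $G'=s_i(x)+\{1-w_i(x)\}\Lambda$ for $x\ne\alpha_0$. Therefore
$$s_i(x)-w_0\psi=H'+\{w_i(x)-w_0\}\Lambda.$$
Insert this in $m_i$ and integrate $vf_0H'$ by parts on each side of $\alpha_0$. The boundary term at $-\infty$ vanishes. The boundary terms at $\alpha_0$ sum to $\tilde O(\delta^2+\sigma)$, by (23) and the continuity of $y-q_0$. The set $\{\chi<1\}$ contributes $\tilde O(\omega)$ by (7). By (23), the rest is

$$\int\chi(y-q_0)\Big(-v'-v\frac{f_0'}{f_0}+v\frac{\gamma_0'}{f_0}\Big)+\tilde O(\delta^2+\omega).$$

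This is (22).

*Step 3: the fluctuation.* Let $\mathcal I=\{i:X_i\in\mathcal L\}$, and define

$$\xi_i=v(X_i)\{s_i-(w_0\psi)(X_i)\}-m_i/P(\mathcal L),\qquad N(\mu)=\frac1n\sum_{i\in\mathcal I}\xi_i.$$

We have $|Q|\lesssim\delta+\sqrt\omega$ and $P_n(\mathcal L)/P(\mathcal L)=1+O_p(n^{-1/2})$. So (22) gives $P_n(vs)\doteq P_n(vw_0\psi)+Q+N(\mu)$. This is (21), because $P(vw_0\psi)=-\int v'q_0$.

It remains to bound $N(\mu)$. The event $\mathcal G^c$ is negligible in the following expectations, by the deterministic bound $|s_i|\lesssim1/h$. On $\mathcal G$ we have $|s-w_0\psi|\lesssim\varepsilon/h$ on $D$. Since $f_0\le Cq_0$ on $\mathcal L$, (7) gives
$$\mathrm E\sum_{i\in\mathcal I}\xi_i^2\lesssim n(\delta^2+\omega)/h^2.$$

For the cross terms, condition on $\mathcal I$ and on the observations outside $\mathcal L$. Each $\xi_i$ has mean zero given all the other observations. Let a superscript $j$ indicate that $X_j$ has been deleted. Then $\xi_i^j$ has the same centering property and does not depend on $X_j$. Consequently, for distinct $i,j\in\mathcal I$,
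$$\mathrm E\,\xi_i\xi_j=\mathrm E(\xi_i-\xi_i^j)(\xi_j-\xi_j^i).$$
Centering reduces second moments. The sum of the cross terms is therefore at most $C\,\mathrm E\sum_{j\in\mathcal I}\sum_{i\in\mathcal I\setminus\{j\}}(s_i-s_i^j)^2$.

Let $\phi=\log(q/q^j)$. On $\mathcal G$, for $i\in\mathcal I\setminus\{j\}$,
$$(s_i-s_i^j)^2\le Ch^{-2}(K_h*\phi^2)(X_i).$$
Indeed, $|K_h'*\phi|^2\le Ch^{-2}K_h*\phi^2$ by the Cauchy–Schwarz inequality. The weight $w_i$ changes only if $X_i$ lies in the compact set $\mathcal L\cap[\alpha_0,\infty)$. There it changes by at most $(K_h*\phi)(X_i)$, and $|K_h'*\log q^j|\le C/h$.

The weights are bounded below on $\mathcal L$. Lemmas A.1(iv) and A.2(ii) now give
$$\sum_{i\in\mathcal I\setminus\{j\}}(s_i-s_i^j)^2\lesssim h^{-2}\min\{1,\sigma/q_0(X_j)\}.$$
By (7), the sum over $j\in\mathcal I$ has expectation $\tilde O(n\omega/h^2)$. Altogether,
$$\mathrm EN(\mu)^2\lesssim\frac{\delta^2+\omega}{nh^2}.$$
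The condition on $a$ implies $\omega/h^2\le n^{-c}$ and $nh^2\ge n^c$. This finishes the proof. $\square$

### A.5 Proofs of the main results

**Proof of Proposition 2.1.** Suppose that $d^TS=0$. For large $x$ this reads $(d_1,d_2)\zeta_{\theta_0}\gamma_0=2d_3q_0'$. Integrate over $(x,\infty)$. Unless $d_1=d_2=0$, the left side has exact order $x^{-\beta_0}$ or $x^{-\beta_0}\log x$. The right side is $O(x^{-\nu-1})$. Hence $d_1=d_2=0$, and then $d_3=0$.

A submodel in which $\theta$ has derivative $d$ has score $(d^T\dot f+\dot q)/f_0$. Here $\dot q$ is symmetric about $\mu_0$ and is restricted by the requirement that the score have mean zero. The inner product of this score with $J^{-1}(S-PS)$ is $d$. Each coordinate of $J^{-1}(S-PS)$ is itself in the tangent space, because $S=(\dot f-b)/f_0$ and $1=(\lambda_0\dot f_1+q_0)/f_0$. It is therefore the efficient influence function. Finally $PS=\int S\gamma_0=\lambda_0Je_1$, which gives $\Sigma$. $\square$

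**Lemma A.6.** *If $a<1/2$, then $\hat\theta-\theta_0=O_p(n^{-c})$ for some $c>0$.*

*Proof.* With probability tending to one, all observations satisfy $f_0(X_i)\ge n^{-C}$. At such a point, either $q_0\le f_0/n$ or $\mathcal Nq_0=q_0\{1+\tilde O(h^2)\}$. Only $O_p(\log^2n)$ observations lie between $\hat\alpha$ and $\alpha_0$. Comparing the maximum of (2) with its value at $(\theta_0,q_0)$ therefore gives
$$P_n\log(\bar f/f_0)\ge-O_p(n^{-c}),\qquad \bar f=\hat\lambda g(\cdot;\hat\alpha,\hat\beta)+K_h*\hat q.$$

The function $\bar f$ is a density with supremum and total variation $O(1/h)$. Let $t=n^{-c'}$ with $c'$ small, and put $G=\{(\bar f+t)/(f_0+t)\}^{1/2}$. Then
$$\log(\bar f/f_0)\le2(G-1)+\log(1+t/f_0).$$
The total variation of $G$ is $O(t^{-3/2}/h)$. The Kolmogorov distance between $P_n$ and $P$ is $O_p(n^{-1/2})$, so $(P_n-P)G=O_p(n^{-c})$. Since $\int f_0^{1-c}<\infty$ for small $c$, we also have $P\log(1+t/f_0)=O(t^c)$ and $PG\le\int(\bar ff_0)^{1/2}+O(t^c)$. Thus $\int(\bar ff_0)^{1/2}\ge1-O_p(n^{-c})$, and $\|\bar f-f_0\|_1=O_p(n^{-c})$.

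Let $d(\theta)$ be the $L_1$ distance between $f_0-\gamma_\theta$ and its reflection about $\mu$. We have shown that $d(\hat\theta)=O_p(n^{-c})$. The function $d$ is continuous on $[0,1]\times\mathcal B$. If $d(\theta)=0$, then $\gamma_0-\gamma_\theta=O(x^{-\nu-1})$ as $x\to\infty$. As in the identifiability proof of [11], this forces $(\lambda,\beta)=(\lambda_0,\beta_0)$, and then $\mu=\mu_0$.

Choose a smooth, odd, compactly supported $A$ such that $A(\cdot-\mu_0)$ is close to $S$ in $L_2(P)$. The map $\theta\mapsto\int A(x-\mu)(f_0-\gamma_\theta)\,dx$ is bounded in norm by $Cd(\theta)$. It vanishes at $\theta_0$, and its Jacobian there is close to $-J$. Hence $d(\theta)\ge c|\Delta|$ near $\theta_0$, and by compactness everywhere. $\square$

**Proof of Theorem 3.1.** Take $c_0$ smaller than the exponent in Lemma A.6. By Lemma A.5, with $\mu$ and $t$ ranging over distances at most $n^{-c_0}$ from $\mu_0$,

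$$\mathrm E\sup_\mu\frac{|\int_{\mu_0}^\mu N(t)\,dt|}{(r_n+|\mu-\mu_0|)^2}\le\int\frac{\mathrm E|N(t)|\,dt}{(r_n+|t-\mu_0|)^2}=O(n^{-c}\log n).$$

Integrate the gradient of $M_n$ first in $\mu$, using Lemma A.5, and then in $(\lambda,\beta)$, using (19). Uniformly on $\Theta_n$,

$$M_n(\theta)-M_n(\theta_0)=\Delta^TZ_n-\tfrac12\Delta^TJ\Delta+o_p\{(r_n+|\Delta|)^2\}.\tag{24}$$

We now account for $\hat\alpha$. Define $\hat M_n$ like $M_n$, with $\gamma_\theta$ replaced by $\lambda\beta\alpha_0^\beta x^{-\beta-1}I(x\ge\hat\alpha)$, and with the subtracted term $\lambda$ replaced by the integral $\lambda(\alpha_0/\hat\alpha)^\beta$ of this function. Allow all $\lambda\ge0$. Multiplying both components by a common factor shows that their total mass is $1$ at a maximum. So maximizing $\hat M_n$ is a reparametrization of maximizing (2). The corresponding maximizer $\check\theta$ satisfies $\check\theta-\hat\theta=O_p(n^{-1}\log n)$.

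With probability tending to one, the criteria defining $\hat M_n$ and $M_n$ differ in $O(\log^2n)$ marks, all at points near $\alpha_0$. Lemma A.2(i) thus applies to both maximizing functions. The difference $\hat M_n(\theta)-M_n(\theta)$ lies between the differences of the criteria at these two functions. Therefore

$$\hat M_n(\theta)-M_n(\theta)=C_n+\tilde O\{n^{-1}(\delta+\sqrt\sigma)\}=C_n+o(n^{-1}),\tag{25}$$

where the random variable $C_n$ does not depend on $\theta$.

Thus (24) also holds for $\hat M_n$. By Lemma A.6, $\check\theta\in\Theta_n$ with probability tending to one. Comparing $\check\theta$ with $\theta_0$ gives $\check\theta-\theta_0=O_p(r_n)$. Comparing it with $\theta_0+J^{-1}Z_n$ then gives (5). The bound on $\hat q$ follows from Lemma A.2(i), and the assertion about $\Gamma$ is in Lemma A.4. $\square$

**Proof of Theorem 3.2.** (i) Both upper limits exceed $1/4$ when $\nu>\beta_0>2$. In the stated range $h^2+T_n=o(n^{-1/2})$. Apply (5) and Proposition 2.1.

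(ii) The quantities $h^2$ and $T_n$ both have order $\varrho_n$ when $h=\varrho_n^{1/2}$. Hence $h^2+T_n\ge c\varrho_n$ for every bandwidth in (C3). Also $\sqrt n\varrho_n\to\infty$.

If $a<\nu/(3\nu+2)$, then $B_1\ne0$ implies $|h^2B+\Gamma T_ne_2|\ge c(h^2+T_n)$. The lower bound follows from (5). The bandwidth $\varrho_n^{1/2}$ has $a=\beta_0/(3\beta_0+2)<\nu/(3\nu+2)$, so (5) also gives the upper bound.

If $a\ge\nu/(3\nu+2)$, then $r_n/T_n\to1$. Equations (19) and (25) remain valid. Take $c_0$ so small that $T_n=o(n^{-c_0})$. For small $c$, with probability tending to one, $\partial_\beta M_n\ge\Gamma T_n/2$ throughout $\{|\Delta|\le2cT_n\}$. Starting from any point with $|\Delta|\le cT_n$, increasing $\beta$ by $cT_n$ then raises $\hat M_n$ by at least $c\Gamma T_n^2/2-o(n^{-1})>0$. No such point is a maximizer, and the lower bound follows. $\square$

**Proof of Theorem 4.1.** Define a nonrandom function $A_n$ like $\hat A$, using $(\theta_0,\alpha_0,q_0)$ in place of the estimates. Lemmas A.6 and A.2(i) give
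$$\|\hat q-q_0\|_1\le2\int(q_0-\hat q)_++|\hat\lambda-\lambda_0|=O_p(n^{-c}).$$
The smoothing and the denominator in the construction cost only powers of $\log n$. Hence $\hat A-A_n$ and its first two derivatives are $O_p(n^{-c})$ in the $L_1$ and $L_\infty$ norms. The same norms of $A_n$ and its first two derivatives are $\tilde O(1)$.

Next, $A_n(\cdot-\mu_0)\to S$ in $L_2(P)$. Convergence holds pointwise away from the jumps. The first two coordinates are dominated by $C\log(2+|x|)$. For the third, (C2) gives $|q_0'|\le C(q_0+t_n)|\log t_n|^k$. So $q_0+t_n$ changes by a factor $1+o(1)$ over distances $2t_n$. On $\{q_0\ge t_n\}$, the third coordinate is therefore dominated by $Cw_0(1+|\log q_0|)^k\in L_2(P)$. On the complement it is at most $Ct_n|\log t_n|^k/(f_0+t_n)$, which tends to $0$ in $L_2(P)$.

Since $\hat A$ is odd, $\int\hat A(x-\mu_0)q_0(x)\,dx=0$. Bounding $(P_n-P)(\hat A-A_n)(\cdot-\mu_0)$ by total variation times Kolmogorov distance, we get
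$$\Phi_n(\theta_0)=(P_n-P)\hat A(\cdot-\mu_0)+o_p(n^{-1/2})=(P_n-P)S+o_p(n^{-1/2}).$$
The derivative bounds and an integration by parts give, uniformly on $\Theta_n$,
$$\nabla\Phi_n(\theta)=-\int A_n(x-\mu_0)\dot f(x)^Tdx+o_p(1)=-J+o_p(1).$$
With probability tending to one, $\theta\mapsto\theta+J^{-1}\Phi_n(\theta)$ is thus a contraction of $\Theta_n$ into itself. Its fixed point is the only zero of $\Phi_n$ in $\Theta_n$, and it has the stated expansion. For small $c_0$, Lemma A.6 shows that it is the zero nearest to $\hat\theta$. $\square$

**Verification of (C4).** Let $d_n\to0$ with $nd_n/\log n\to\infty$. Let $\hat\alpha$ maximize $P_n(x,x+d_n]-P_n(x-d_n,x]$ over $x$. The density $f_0$ jumps upward at $\alpha_0$ and is uniformly continuous on each side. The population contrast at $\alpha_0$ therefore exceeds that at $x$ by at least $ct$, where $t=\min(|x-\alpha_0|,d_n)$. This difference involves a bounded number of intervals of length at most $t$. By Bernstein's inequality, its empirical error is at most $C\{(t\log n/n)^{1/2}+\log n/n\}$ for all $x$, with probability tending to one. Hence $\hat\alpha-\alpha_0=O_p(n^{-1}\log n)$. $\square$
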